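# The Inverse Problem for Univariate *k*-means Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a distribution on the line is determined by its optimal $k$-means costs $V_1,V_2,\dots$. We solve this problem for densities on a compact interval that are close in $H^2$ to a uniform density. In that class the costs determine a symmetric density up to translation, and the costs together with the two extreme cluster centres determine any density. Each density sufficiently close to uniform shares its costs with a symmetric density and with an infinite-dimensional family of others. Near an arbitrary positive $H^2$ density on a compact interval, the costs determine a symmetric density up to finitely many parameters. For laws with finite variance, we find a one-parameter group that preserves every cost and moves the split point arbitrarily. We also show that every strictly convex sequence decreasing to zero is a cost sequence.

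**Keywords** Clustering · Quantization · Split point · Inverse problem · Sturm–Liouville operator

## 1 Introduction

Let $W$ be a real random variable with distribution function $F$ and finite variance. Its *$k$-means cost* is
$$V_k(F)=\min_{c_1,\dots,c_k}E\min_{j\le k}(W-c_j)^2,\qquad k\ge1 .$$
The graph of this sequence is the population version of the elbow plot. Many procedures for detecting clusters see the data only through sample versions of these numbers. Examples are the test of Engelman and Hartigan (1969), the index of Caliński and Harabasz (1974) and, on the line, the successive differences of the gap statistic of Tibshirani et al. (2001). The sample costs converge almost surely to the $V_k$ (Pollard, 1981). To know what such procedures can learn in the limit, one must know which distributions have a given cost sequence.

Hartigan (1978) studied the value and the location of the best split of a univariate sample. Bharath et al. (2011, 2013) concentrated on the location, described it as a zero of their *cross-over function*, and proposed it as the basis of a clustering test. We show that locations carry information absent from all the values together, and near the uniform law we identify exactly what is missing.

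Some features of $F$ are known to be visible in the costs. For a compactly supported density $f$, the sequence $12k^2V_k$ tends to $(\int f^{1/3})^3$ (Graf and Luschgy, 2000). The costs form a convex sequence, by the Monge property (see Aggarwal et al., 1994). Liu and Pagès (2020) recover a distribution from its quantization error as a *function of the centres*, which is far more data than one number for each $k$. We know of no earlier treatment of the inverse problem for the optimal values alone.

Our main result, Theorem 4, concerns densities on a compact interval that are close in $H^2$ to a uniform density. It shows that the costs, together with a sequence measuring the asymmetry of the two extreme clusters, are bi-Lipschitz coordinates for a potential that encodes the density. This gives uniqueness for symmetric densities, describes which sequences occur, and parametrizes the nearby densities with given costs. Theorem 3 gives a version, up to finitely many parameters, near any positive $H^2$ density on a compact interval. Theorems 1 and 2 concern general laws with finite variance.

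The statement of Theorem 4 is modelled on inverse Sturm–Liouville theory (Borg, 1946; Pöschel and Trubowitz, 1987). The closest work in method is that of De Simoi et al. (2017), who prove that symmetric billiard tables near a circle admit no symmetric length-isospectral deformations. From them we take the idea of passing to a coordinate in which the optimal configurations are nearly equally spaced, and then inverting sums of Fourier coefficients over the multiples of $k$.

## 2 Two Representations of the Costs

We use the following assumptions.

- **A1.** $E(W^2)<\infty$, and $W$ is not constant.
- **A2.** $F$ has a density $f$ that vanishes outside a compact interval $[\alpha,\beta]$. On that interval $f$ is positive and belongs to $H^2$, that is, $f'$ is absolutely continuous and $f''\in L^2$.

Write $Q=F^{-1}$, and let $\mu_l$ and $\mu_u$ be the averages of $Q$ over $(0,p)$ and $(p,1)$. Hartigan's split function and the cross-over function are
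$$B(p)=p\mu_l^2+(1-p)\mu_u^2-(EW)^2,\qquad G(p)=\mu_l+\mu_u-2Q(p).$$
A maximizer of $B$ is a *split point*.

### 2.1 General distributions

Let $Z$ be the centred Gaussian process on $\mathbb R$ with covariance $e^{-|v-w|/2}$. Let $\nu$ be the image of the measure $\sqrt{p(1-p)}\,dQ(p)$ under $\operatorname{logit}p=\log\{p/(1-p)\}$. Every locally finite measure $\nu$ arises in this way from a law that is unique up to translation.

**Lemma 1.** *We have $\operatorname{Var}W=\iint e^{-|v-w|/2}\,d\nu(v)\,d\nu(w)$. If this is finite and $Y=\int Z\,d\nu$, then*
$$V_k=\inf_{w_1,\dots,w_{k-1}}\operatorname{Var}\big(Y\mid Z(w_1),\dots,Z(w_{k-1})\big),\qquad B(p)=\operatorname{Var}E\big(Y\mid Z(\operatorname{logit}p)\big).$$

*Proof.* For $0\le a<b\le1$, Hoeffding's covariance formula gives
$$\min_c\int_a^b(Q-c)^2dp=\iint_{(a,b)^2}\frac{(p\wedge p'-a)(b-p\vee p')}{b-a}\,dQ(p)\,dQ(p').$$
The process $\sqrt{p(1-p)}\,Z(\operatorname{logit}p)$ is a Brownian bridge, and the kernel above is its covariance given its values at $a$ and $b$. The case $a=0$, $b=1$ is the first claim.

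By the Markov property, the within-cluster sum of squares for cuts at $p_1<\dots<p_{k-1}$ is the variance of $Y$ given the variables $Z(\operatorname{logit}p_j)$. Since $Q$ is monotone, the nearest-centre rule cuts $(0,1)$ into intervals. This gives the formula for $V_k$. Finally, $B(p)$ is $V_1$ minus the within-cluster sum of squares for one cut at $p$. ∎

The link between optimal grouping and sampling designs for the Brownian bridge is classical (Sacks and Ylvisaker, 1966; Eubank, 1988). So is the time change used here (see Doob, 1949).

### 2.2 Densities

Under A2, put
$$L=\int_\alpha^\beta f^{1/3},\qquad u(x)=\frac1L\int_\alpha^xf^{1/3},\qquad y(u)=f(x(u))^{-1/3},\qquad q=\frac{y''}{y}.$$
Thus $dx=Ly\,du$ and $dF=Ly^{-2}du$. We call $q\in L^2(0,1)$ the *potential* of $f$. Equivalently,
$$q(u)=\tfrac12L^2\,(f^{-2/3})''(x(u)).$$
The potential is unchanged by translation and scaling. It vanishes for uniform densities, and it is small in $L^2$ for densities on $[0,1]$ that are close to $1$ in $H^2$. From now on $\|\cdot\|$ is the norm of $L^2(0,1)$, and *even* and *odd* refer to the reflection $u\mapsto1-u$.

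Let $\mathcal Q$ be the set of $q\in L^2(0,1)$ for which $y''=qy$ has a solution positive on $[0,1]$. By Jacobi's criterion, $q\in\mathcal Q$ exactly when the form $\int(\phi'^2+q\phi^2)$ is positive definite on $H^1_0(0,1)$. The set $\mathcal Q$ is open and convex and contains $\{\|q\|\le1\}$.

If $y_*$ is one positive solution, all solutions have the form $y_*(C_1+C_2\int_0^uy_*^{-2})$. A positive solution therefore exists, uniquely, for any positive values $y(0)$ and $y(1)$. Its scale is fixed by $L\int y^{-2}=1$. Hence the densities satisfying A2 correspond bijectively to the quadruples
$$\big(\alpha,\ L,\ y(1)/y(0),\ q\big)\in\mathbb R\times(0,\infty)^2\times\mathcal Q. \tag{1}$$
The density is symmetric exactly when $q$ is even and $y(0)=y(1)$.

For a partition $0=u_0<\dots<u_k=1$ with cells $I_j=[u_{j-1},u_j]$, let $\tau$ be the continuous function satisfying
$$-\tau''+q\tau=1\ \text{ in each cell},\qquad \tau(u_0)=\dots=\tau(u_k)=0 .$$

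**Lemma 2.** *Let $c_j$ be the mean of $W$ given $W\in x(I_j)$. Then $\int_{x(I_j)}(x-c_j)^2dF=L^3\int_{I_j}\tau$, and*
$$c_j-x(u_{j-1})=Ly(u_{j-1})\,\tau'(u_{j-1}+),\qquad x(u_j)-c_j=-Ly(u_j)\,\tau'(u_j-). \tag{2}$$

*Proof.* The function $\Lambda(u)=\int_{u_{j-1}}^u(c_j-x)Ly^{-2}du$ vanishes at both ends of $I_j$ and satisfies $(y^2\Lambda')'=-L^2y$. Since $(y\Lambda)''-qy\Lambda=y^{-1}(y^2\Lambda')'$, we have $\tau=y\Lambda/L^2$. This gives (2). Integration by parts gives $L^3\int_{I_j}\tau=\int\Lambda\,dx=\int_{x(I_j)}(x-c_j)^2dF$. ∎

Consequently
$$V_k=L^3J_k(q),\qquad J_k(q)=\min_{\text{partitions}}\int_0^1\tau . \tag{3}$$
It is standard that optimal partitions exist, have $k$ nondegenerate cells, and place each boundary midway between the adjacent means (Graf and Luschgy, 2000). We call a partition with this midpoint property *stationary*. By (2), stationarity means that $\tau'(u_j+)=-\tau'(u_j-)$ for $0<j<k$. We denote this common value by $r_j$, and put $r_0=\tau'(0)$ and $r_k=-\tau'(1)$.

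**Remark 1.** For one cut at $u$, and $p=F(x(u))$, formula (2) gives
$$G(p)=Ly(u)\{\tau'(u+)+\tau'(u-)\}.$$
So stationarity says that the cross-over function of each pair of adjacent clusters vanishes.

**Remark 2.** Geometrically, $V_k/2$ is the area between the graph of $x\mapsto E(x-W)_+$ and its best circumscribed polygon. The coordinate $u$ is normalized affine arc length, and $-q/L^2$ is the affine curvature. The first two terms of (14) below correspond to known expansions for polygonal approximation of smooth convex curves (McClure and Vitale, 1975; Ludwig, 1994). The inverse problem depends on the remainder. We do not use this picture in the proofs.

## 3 Inverse Theorems for $V_k$

### 3.1 Laws with finite variance

**Theorem 1.** *Assume A1. For $\gamma\in\mathbb R$, let $F_\gamma$ be the law, defined up to translation, obtained by shifting $\nu$ by $\gamma$. These laws are distinct, and $V_k(F_\gamma)=V_k(F)$ for all $k$. If $p_0$ is a split point of $F$, then*
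$$\frac{e^\gamma p_0}{1-p_0+e^\gamma p_0}$$
*is a split point of $F_\gamma$. In particular, every $p\in(0,1)$ is a split point of some law with the costs of $F$.*

*Proof.* The process $Z$ is stationary. By Lemma 1, shifting $\nu$ preserves each $V_k$ and shifts $B$ in the logit scale. A nonzero periodic measure $\nu$ would give infinite variance, so the shifts are distinct. ∎

The next result shows that, apart from cases of equality, convexity is the only restriction on a sequence of costs decreasing to zero.

**Theorem 2.** *Let $v_k\downarrow0$, and suppose that $d_k=v_k-v_{k+1}$ is strictly decreasing. Let $\lambda_2,\lambda_3,\dots$ be any positive numbers such that*
$$32\,v_1\Big(\sum_{i>j}\lambda_i^2\Big)^{1/2}\le d_j-d_{j+1}\qquad(j\ge1). \tag{4}$$
*Then there is a discrete law with $V_k=v_k$ for all $k$, whose measure $\nu$ has atoms at points $w_1<w_2<\cdots$ with $e^{-(w_i-w_{i-1})/2}=\lambda_i$.*

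Condition (4) holds whenever $\lambda_i$ decreases fast enough, so the laws obtained depend on infinitely many free parameters.

*Proof.* Put $\lambda_1=0$ and $\sigma_i=(1-\lambda_i^2)^{1/2}$. Then $Z_i=Z(w_i)$ satisfies $Z_i=\lambda_iZ_{i-1}+\sigma_i\zeta_i$, with independent standard normal $\zeta_i$. Let $h_i=\sqrt{d_i}/\sigma_i$, and give $w_i$ the mass $h_i-\lambda_{i+1}h_{i+1}$. This mass is positive, since (4) implies $\lambda_i\le1/32$. Summation by parts gives
$$Y=\sum_i\sqrt{d_i}\,\zeta_i\quad\text{in }L^2,$$
so the law has variance $v_1$.

The nearest-centre rule does not divide atoms. Hence $V_k$ is the infimum of $\operatorname{Var}(Y\mid Z_i,\ i\in S)$ over sets $S$ of $k-1$ positive integers. The set $\{1,\dots,k-1\}$ gives $v_k$.

For any other $S$, let $j\le k-1$ be the first integer missing from $S$, and let $S'=S\cap(j,\infty)$. Let $Z_i'$ be $Z_i$ minus its projection on $\zeta_1,\dots,\zeta_{j-1}$. Then $\|Z_i'-\zeta_i\|_{L^2}\le2\lambda_i$ for $i\in S'$. Put
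$$\kappa=2\Big(\sum_{i>j}\lambda_i^2\Big)^{1/2}\le\tfrac1{16},\qquad H=\sum_{i\in S'}d_i\le d_{j+1}+\dots+d_k .$$
For $X=\sum_{i\in S'}t_iZ_i'$, we have $\|X\|_{L^2}\ge(1-\kappa)|t|$ and $|E(XY)|\le(\sqrt H+\kappa\sqrt{v_1})|t|$. The projection of $Y$ on the span of these $Z'_i$ therefore has variance at most
$$\frac{(\sqrt H+\kappa\sqrt{v_1})^2}{(1-\kappa)^2}\le H+16\kappa v_1\le H+d_j-d_{j+1}\le d_j+\dots+d_{k-1}.$$
The variables $\zeta_1,\dots,\zeta_{j-1}$ explain a further $d_1+\dots+d_{j-1}$. The conditional variance is thus at least $v_k$. ∎

### 3.2 Estimates for stationary partitions

Below, $C$ and the constants in $O(\cdot)$ are absolute. Let $\chi$ and $\psi$ be the Lipschitz functions of period one given on $[0,1]$ by
$$\chi(\xi)=\xi^2(1-\xi)^2=\frac1{30}-\frac3{\pi^4}\sum_{m\ge1}\frac{\cos2\pi m\xi}{m^4},$$
$$\psi(\xi)=\xi(1-\xi)(1-2\xi)=\frac3{\pi^3}\sum_{m\ge1}\frac{\sin2\pi m\xi}{m^3}.$$
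With $\Gamma(v,u)=\min(v,u)-vu$, define
$$A_k(g)=\sup_{0\le v\le1}\Big|\int_0^1g(u)\,\Gamma(v,u)\,\psi(ku)\,du\Big| .$$

**Lemma 3.** $\sum_{k\ge1}A_k(g)^2\le C\|g\|^2$.

*Proof.* The Fourier series of $\psi$ and the inequalities of Minkowski and Bessel give $\sum_k|\int h(u)\psi(ku)du|^2\le C\|h\|^2$ for every $h\in L^2$. Since $\Gamma(v,u)=\int_0^v(1_{t<u}-u)\,dt$,
$$A_k(g)^2\le\int_0^1\Big|\int_0^1g(u)(1_{t<u}-u)\psi(ku)\,du\Big|^2dt .$$
Sum over $k$. ∎

For any partition, write $\varepsilon_j=u_j-u_{j-1}$ and $\omega_j=\varepsilon_j\int_{I_j}|q|$. On $I_j$ put $\xi=(u-u_{j-1})/\varepsilon_j$. The Dirichlet Green kernel of $-d^2/du^2$ on $I_j$ lies between $0$ and $\varepsilon_j/4$. Applying it to $-\tau''=1-q\tau$ shows that, if $\omega_j\le1$, then on $I_j$
$$|\tau|\le\frac{\varepsilon_j^2}6,\qquad\Big|\tau-\frac{\varepsilon_j^2}2\xi(1-\xi)\Big|\le\frac{\omega_j\varepsilon_j^2}{24}. \tag{5}$$
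The same equation gives
$$\tau'(u_{j-1}+)=\frac{\varepsilon_j}2-\int_{I_j}(1-\xi)q\tau,\qquad-\tau'(u_j-)=\frac{\varepsilon_j}2-\int_{I_j}\xi q\tau . \tag{6}$$
Call a stationary partition *fine* if $\|q\|\max_j\varepsilon_j\le1$. When $\|q\|\le1$, every stationary partition is fine.

**Lemma 4.** *Let $q\in\mathcal Q$.*

*(a) If $R\ge1$, $\|q\|\le R$ and $k\ge2R^2$, then every optimal partition has $\max_j\varepsilon_j\le1/R$.*

*(b) A fine partition satisfies $e^{-1}\le k\varepsilon_j\le e$ and*
$$2kr_j=1+O(\|q\|/k),\qquad 2k^2\tau=\xi(1-\xi)+O(\|q\|/k). \tag{7}$$

*Proof.* (a) By (5), the equally spaced partition gives $J_k\le1/(6k^2)$. On a cell $I$ of length $\varepsilon$ of any partition, take $\phi=\xi(1-\xi)$. Then $\int_I\phi=\int_I(\tau'\phi'+q\tau\phi)$. The Cauchy–Schwarz inequality for this positive form gives
$$\frac{\varepsilon^2}{36}\le\Big(\int_I\tau\Big)\int_I(\phi'^2+q\phi^2)\le\Big(\int_I\tau\Big)\Big(\frac1{3\varepsilon}+\frac R{16}\Big).$$
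Thus $\int_I\tau\ge\varepsilon^3/(15R)$. For an optimal partition, $\varepsilon^3\le15R/(6k^2)\le R^{-3}$.

(b) By (5) and (6), both $|\log(2r_{j-1}/\varepsilon_j)|$ and $|\log(2r_j/\varepsilon_j)|$ are at most $\omega_j/2$. Hence, for all $i$ and $j$,
$$|\log(\varepsilon_i/\varepsilon_j)|\le\sum_l\omega_l\le\|q\|\max_l\varepsilon_l\le1 .$$
The average length is $1/k$, so $|\log k\varepsilon_j|\le1$. Using the display again, $|\log k\varepsilon_j|$ and $\omega_j$ are at most $e\|q\|/k$. Now (7) follows from (5) and (6). ∎

Part (b) controls the lengths of the cells. The essential step is to control their *positions*, with an error that is square summable in $k$. Put
$$\delta=\max_j|ku_j-j|,\qquad\Phi=4k^4\tau^2,\qquad\Psi=2k^2\tau\,(1-2\xi).$$
We say that $q\in\mathcal Q$ has *type $(M,\eta)$* if $q=q_0+q_1$, where $\sup|q_0|+\sup|q_0'|\le M$ and $\|q_1\|\le\eta$. Every $q\in\mathcal Q$ has such a type with $\eta$ as small as we wish.

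**Lemma 5.** *There is an absolute $\eta_0\in(0,1]$ such that, if $q$ has type $(M,\eta)$ with $\eta\le\eta_0$, every fine partition satisfies*
$$\delta+\sup_u|\Phi(u)-\chi(ku)|+\sup_u|\Psi(u)-\psi(ku)|\le C\Big\{A_k(q_1)+\frac{(M+\eta)(1+M)}k\Big\}.$$

*Proof.* Put $P(u)=j-1+\xi$ on $I_j$. This function is piecewise linear with $P(u_j)=j$, so $|P(u)-ku|\le\delta$. By (7), $\Phi=\chi(P)+O(\|q\|/k)$ and $\Psi=\psi(P)+O(\|q\|/k)$. It therefore suffices to bound $\delta$.

Stationarity and (6) give
$$u_{j+1}-2u_j+u_{j-1}=2\int_{I_{j+1}}(1-\xi)q\tau-2\int_{I_j}\xi q\tau .$$
The Green matrix of the negative second difference with zero boundary values is $k\Gamma(i/k,j/k)$. Solving for $u_i-i/k$ yields
$$ku_i-i=-\int_0^1qK_i, \tag{8}$$
where, on $I_j$,
$$K_i=2k^2\tau\,\Big\{\Gamma\big(\tfrac ik,\tfrac{j-1}k\big)(1-\xi)-\Gamma\big(\tfrac ik,\tfrac jk\big)\xi\Big\}. \tag{9}$$
The function $\Gamma$ is $1$-Lipschitz in each variable. By (7), and because $\psi$ is Lipschitz,
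$$\begin{aligned}K_i&=\Gamma(i/k,P/k)\,\psi(P)+O\big((1+\|q\|)/k\big)\\&=\Gamma(i/k,u)\,\psi(ku)+O\big(\delta+(1+\|q\|)/k\big).\end{aligned} \tag{10}$$

We integrate $q_0$ against the first expression in (10), and $q_1$ against the second. On each cell, $\psi(P)$ has integral zero and $q_0\Gamma(i/k,P/k)$ varies by $O(M/k)$. Thus (8) gives
$$\delta\le A_k(q_1)+C_1\eta\,\delta+C(M+\eta)(1+M)/k,$$
with $C_1$ absolute. Take $\eta_0=\min\{1,1/(2C_1)\}$. ∎

Write $a_n(g)=\int_0^1g\cos(2\pi nu)\,du$ and $b_n(g)=\int_0^1g\sin(2\pi nu)\,du$. Define $z_k(q)$ by
$$J_k(q)=\frac1{12k^2}-\frac{a_0(q)}{120k^4}+\frac{z_k(q)}{k^4}.$$
For $q=0$ a cell contributes $\varepsilon_j^3/12$, so $z_k(0)=0$. Define also
$$(T_cg)_k=\frac3{4\pi^4}\sum_{m\ge1}\frac{a_{mk}(g)}{m^4},\qquad(T_sg)_k=\frac3{\pi^3}\sum_{m\ge1}\frac{b_{mk}(g)}{m^3}=\int_0^1g(u)\psi(ku)\,du .$$
For $r=3$ or $4$ and any $N\ge0$, the operator
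$$(t_n)_{n>N}\longmapsto\Big(\sum_{m\ge1}m^{-r}t_{mk}\Big)_{k>N} \tag{11}$$
on $\ell^2$ differs from the identity by at most $\sum_{m\ge2}m^{-3}<1/4$ in norm. Its inverse is therefore bounded uniformly in $N$.

**Lemma 6.** *Let $q$ and $\tilde q$ have type $(M,\eta)$ with $\eta\le\eta_0$, and put $g=q-\tilde q$. If $M=0$ or $k\ge2(M+1)^2$, then*
$$|z_k(q)-z_k(\tilde q)-(T_cg)_k|\le C\|g\|\Big\{A_k(q_1)+A_k(\tilde q_1)+\frac{(M+\eta)(1+M)}k\Big\}.$$

*Proof.* The potentials $q^t=\tilde q+tg$, $0\le t\le1$, belong to $\mathcal Q$ and have the same type. Their norms are at most $R=M+1$. Their optimal partitions have all lengths at most $1/R$, by Lemma 4(a), or trivially if $M=0$.

Hold one such partition fixed. Then $\dot\tau=\partial_t\tau$ solves $-\dot\tau''+q^t\dot\tau=-g\tau$ with zero values at the nodes. Multiplying by $\tau$ and integrating gives
$$\frac d{dt}\int\tau=-\int g\tau^2 .$$
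By (5), this derivative is bounded uniformly over these partitions. Hence their minimum $J_k(q^t)$ is Lipschitz in $t$. Wherever it is differentiable, its derivative equals $-(4k^4)^{-1}\int g\Phi$, evaluated at any optimal partition for $q^t$.

Apply Lemma 5, noting that $A_k$ is a seminorm, and integrate over $t$. We find that $k^4\{J_k(q)-J_k(\tilde q)\}$ equals $-\frac14\int g(u)\chi(ku)\,du$, up to the stated error. By the Fourier series of $\chi$, this last quantity is $-a_0(g)/120+(T_cg)_k$. ∎

The argument of Lemma 6 does not require optimal partitions to be unique. To use the extreme centres as data, we also need to compare two partitions. For a stationary partition define
$$s_k=2k^2(r_k-r_0)=\int_0^1q\Psi . \tag{12}$$
The second equality follows by subtracting the two formulas in (6) and summing over the cells.

**Lemma 7.** *There is an absolute $\eta_1\in(0,\eta_0]$ such that, if $\|q\|\le\eta_1$, there is exactly one stationary partition for each $k$. If $\|q\|,\|\tilde q\|\le\eta\le\eta_1$, then $s(q)=(s_k(q))_{k\ge1}$ satisfies*
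$$\|s(q)-s(\tilde q)-T_s(q-\tilde q)\|_{\ell^2}\le C\eta\,\|q-\tilde q\| .$$

*Proof.* Let $(u_j)$ and $(\tilde u_j)$ be stationary $k$-partitions for $q$ and $\tilde q$. Put $g=q-\tilde q$ and $\Delta_k=k\max_j|u_j-\tilde u_j|$. We first show that
$$\sup|\Psi-\tilde\Psi|+\max_i\sup|K_i-\tilde K_i|\le C(\Delta_k+\|g\|/k). \tag{13}$$
Interpolate both the potential and the nodes linearly in $t\in[0,1]$. All cell lengths remain in $[1/(ek),e/k]$, and (5), (6) and the definition (9) continue to apply.

At a fixed point inside a cell, $\partial_t\xi=O(\Delta_k)$. The derivative $\dot\tau$ solves $-\dot\tau''+q^t\dot\tau=-g\tau$ in the cell. At an endpoint $u_j$ its value is $-\tau'(u_j\pm)\dot u_j=O(\Delta_k/k^2)$. The Green kernel argument used for (5) gives
$$|\dot\tau|\le C(\Delta_k/k^2+\|g\|/k^3).$$
Both $\Psi$ and $K_i$ vanish at the nodes, so their values at a fixed point are continuous in $t$ when a node passes that point. Integrating their derivatives in $t$ proves (13).

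Let $\delta_k$ be the displacement $\delta$ for the partition $(u_j)$. Lemmas 3 and 5, with $M=0$, give $\|(\delta_k)\|_{\ell^2}\le C\eta$. Subtracting the two versions of (8),
$$k(u_i-\tilde u_i)=-\int gK_i-\int\tilde q\,(K_i-\tilde K_i).$$
By (10) and (13),
$$\Delta_k\le A_k(g)+C\|g\|(\delta_k+1/k)+C\eta\,\Delta_k .$$
For small $\eta_1$ the last term can be absorbed. Taking $g=0$ proves uniqueness. In general, Lemma 3 gives $\|(\Delta_k)\|_{\ell^2}\le C\|g\|$.

Finally, (12) gives
$$s_k(q)-s_k(\tilde q)-(T_sg)_k=\int g\,\{\Psi-\psi(k\,\cdot)\}+\int\tilde q\,(\Psi-\tilde\Psi).$$
The first term has $\ell^2$ norm at most $C\eta\|g\|$, by Lemmas 3 and 5. So does the second, by (13). ∎

### 3.3 Recovering a density

We use the Lipschitz inverse function theorem in the following form. Let $\Theta_0$ be an isomorphism of Banach spaces. If $\Theta-\Theta_0$ has Lipschitz constant at most $1/(2\|\Theta_0^{-1}\|)$ on an open ball, then $\Theta$ is a bi-Lipschitz map of that ball onto an open set.

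**Theorem 3.** *Let $f$ satisfy A2 and have potential $q^*$.*

*(a) The costs have the expansion*
$$V_k=L^3\Big\{\frac1{12k^2}-\frac{a_0}{120k^4}+\frac{z_k}{k^4}\Big\},\qquad(z_k)\in\ell^2, \tag{14}$$
*where $a_0=\int q^*$. In particular, they determine $L$, $a_0$ and $(z_k)$.*

*(b) There are an integer $N$ and an open $L^2$ ball around $q^*$ on which*
$$q\longmapsto\big(q_{\rm odd},\ (a_n(q))_{0\le n\le N},\ (z_k(q))_{k>N}\big)$$
*is bi-Lipschitz onto an open subset of $L^2_{\rm odd}\times\mathbb R^{N+1}\times\ell^2$. Hence a symmetric density with potential in this ball is determined, up to translation, by its costs and the $N$ numbers $a_1,\dots,a_N$.*

*(c) Every neighbourhood of $q^*$ contains two distinct potentials, not reflections of each other, that have the same $J_k$ for all $k$.*

*Proof.* For (a), apply Lemma 6 with $q=q^*$ and $\tilde q=0$, and then Lemma 3.

For (b), fix $\eta\le\eta_0$ and give $q^*$ a type $(M,\eta/2)$. All potentials in a small ball around $q^*$ then have type $(M,\eta)$. Replace $z_k(q)$ by $(T_cq)_k$ in the displayed map. By (11) and Parseval's identity, the resulting linear map is an isomorphism whose inverse is bounded independently of $N$.

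For $N\ge2(M+1)^2$, Lemmas 3 and 6 show that the difference of the two maps has Lipschitz constant at most
$$C\{\eta+(M+1)^2N^{-1/2}\}.$$
Choose first $\eta$ small and then $N$ large, and apply the inverse function theorem. The statement about symmetric densities follows from (a) and (1).

For (c), hold the last two groups of coordinates in (b) at their values for $q^*$. Let the odd part range over a small $(N+1)$-dimensional ball $U$ near $q^*_{\rm odd}$, chosen so that $U\cap(-U)=\emptyset$. The values $J_k$ with $k>N$ stay constant.

The values $J_1,\dots,J_N$ vary continuously. Indeed, the quantile function given by (1) depends continuously on $q$, and $\sqrt{V_k}$ is $1$-Lipschitz in the $L^2$ norm of the quantile function. By the Borsuk–Ulam theorem, a continuous map $U\to\mathbb R^N$ is not injective. ∎

Near the uniform law, no parameters are left over.

**Theorem 4.** *There are absolute constants $\rho,\rho_1,\rho_2>0$ with the following properties. Call a density near-uniform if it satisfies A2 and its potential has $\|q\|<\rho$.*

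*(a) The map $\Theta(q)=(a_0(q),z(q),s(q))$ is bi-Lipschitz from $\{\|q\|<\rho\}$ onto an open subset of $\mathbb R\times\ell^2\times\ell^2$.*

*(b) Two symmetric near-uniform densities with the same costs are translates of each other.*

*(c) Two near-uniform densities coincide if, for every $k$, they have the same cost, the same smallest optimal centre and the same largest optimal centre.*

*(d) If $L>0$ and $|a_0|+\|z\|_{\ell^2}<\rho_1$, then (14) is the cost sequence of a symmetric near-uniform density. The potentials of the near-uniform densities with these costs contain a bi-Lipschitz image of a ball of $\ell^2$. These conclusions apply to the costs of every density satisfying A2 with $\|q\|<\rho_2$.*

*Proof.* (a) By (11) and Parseval's identity, $\Theta_0q=(a_0(q),T_cq,T_sq)$ is an isomorphism. Lemmas 3, 6 and 7, with $M=0$, show that
$$\|\Theta(q)-\Theta(\tilde q)-\Theta_0(q-\tilde q)\|\le C\eta\|q-\tilde q\|\qquad\text{if }\|q\|,\|\tilde q\|\le\eta\le\eta_1. \tag{15}$$
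The inverse function theorem applies on a sufficiently small ball. Note that $\Theta(0)=0$.

(b) Reflection of $q$ preserves $a_0$ and $z$. It also reflects the unique stationary partition, and so exchanges $r_0$ and $r_k$. Thus
$$\Theta\big(q(1-\cdot)\big)=(a_0(q),z(q),-s(q)). \tag{16}$$
For an even potential, $s=0$. By (14) and part (a), the costs of a symmetric near-uniform density therefore determine $L$ and $q$. Since $y(0)=y(1)$, only $\alpha$ remains free in (1).

(c) Let $c^-_k$ and $c^+_k$ be the smallest and largest optimal centres for $k$ clusters. By (2),
$$c_k^--\alpha=Ly(0)\,r_0,\qquad\beta-c_k^+=Ly(1)\,r_k ,$$
where $r_0$ and $r_k$ belong to the optimal $k$-partition. By (7), $2kr_0$ and $2kr_k$ tend to $1$. The centres therefore determine
$$\alpha=\lim c_k^-,\quad\beta=\lim c_k^+,\quad Ly(0)=\lim2k(c^-_k-\alpha),\quad Ly(1)=\lim2k(\beta-c_k^+).$$
They then determine $r_0$ and $r_k$ for every $k$, and hence $s$. The costs determine $L$, $a_0$ and $z$. Part (a) gives $q$, and all four entries of (1) are now known.

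(d) Choose $\rho_1$ so that the range of $\Theta$ contains every $(a_0,z,s)$ with $|a_0|+\|z\|_{\ell^2}<\rho_1$ and $\|s\|_{\ell^2}<\rho_1$. For fixed $L$, $a_0$ and $z$, the map $s\mapsto\Theta^{-1}(a_0,z,s)$ is bi-Lipschitz. By (3), the corresponding densities all have the costs (14).

At $s=0$, formula (16) and the injectivity of $\Theta$ show that the potential is even. Taking $y(0)=y(1)$ gives a symmetric density. The existence of $\rho_2$ follows from the continuity of $\Theta$ at $0$. ∎

We illustrate the results with three examples.

**Example 1.** The density $f(x)=x^{-3/2}$ on $[1,4]$ has $f^{-2/3}$ linear, so $q=0$. Here $L=2$, and $V_k=2/(3k^2)$ for every $k$. These are exactly the costs of a uniform law on an interval of length $\sqrt8$. The best split of $f$ is at $x=9/4$, so its split point is $2/3$, whereas that of the uniform law is $1/2$.

**Example 2.** The uniform law on $[0,1]$ has the same costs as densities with arbitrarily many modes. Fix $n$, let $g(u)=\sin2\pi nu$, and for small $t>0$ put
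$$q^t=\Theta^{-1}(0,0,tT_sg).$$
With $L=1$, the costs are exactly $1/(12k^2)$. By (15), $q^t=tg+O(t^2)$ in $L^2$. Taking $y(0)=y(1)$ gives, uniformly in $u$,
$$\frac{y(u)}{y(0)}=1-\frac{t\sin2\pi nu}{(2\pi n)^2}+O(t^2).$$
For small $t$, the density $f=y^{-3}$ therefore has at least $n$ modes. Any continuous function of finitely many sample costs has the same almost sure limit under this density as under the uniform one.

**Example 3.** Positivity of the density cannot be dropped from the finite-dimensionality in Theorem 3(b). Let $X$ have mean zero and $|X|\le1$. Let $W=\pm(6+X)$, with an independent fair sign, so that $W$ is symmetric.

For $k\ge2$ we have $V_k(W)\le1$. An optimal set must therefore have a centre within distance $3$ of each of $\pm6$, and then no centre serves both groups. Thus
$$V_1(W)=36+V_1(X),\qquad V_k(W)=\tfrac12\min_{\substack{i+j=k\\ i,j\ge1}}\{V_i(X)+V_j(X)\}\quad(k\ge2).$$
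Let $X$ range over the centred densities given by Theorem 4(d) with $L=1$, $a_0=0$, $z=0$, $y(0)=y(1)$ and $s$ small. We obtain an infinite-dimensional family of symmetric densities, each with a gap in its support, that all have the same costs.

## 4 Concluding Remarks

Near the uniform law, the $k$-means costs carry half of the information in a density. They fix the even part of the potential once the odd part is given, and the positions of the extreme centres supply the rest. In particular, the costs cannot distinguish uniformity from multimodality, even if all of them are known exactly. For any law with finite variance they also leave the split point completely undetermined. This supports the proposal of Bharath et al. (2011) to use the location of the split in tests, since it is not a function of the values of the criterion.

The uniqueness statements are local. We do not know whether two symmetric densities satisfying A2 can have the same costs without being translates, nor whether the $N$ extra parameters in Theorem 3(b) are ever needed. Assumption A2 also excludes the normal law, for which only Theorems 1 and 2 apply. Whether the normal law is determined by its costs among nearby symmetric laws is the natural next question.
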